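\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\usepackage[top=35mm,bottom=25mm,left=20mm,right=20mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\textbf{\alph*}),font=\normalfont\bfseries,leftmargin=0.7cm}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Ws{W_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{\bf Replacement Corruption Meets Loss Design:\\ Optimality of the Stabilized Capped Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In feature alignment, a fraction $\rho$ of the teacher features may have been replaced by those of other samples. For Gaussian features, we determine how large $\rho$ can be before every loss that grows with the residual loses its benign landscape. The answer is an explicit number $\rho_d$ that depends only on the teacher dimension $d$, with $\rho_1\approx0.885$ and $1-\rho_d\sim1/(ed)$. For $\rho\ge\rho_d$, no such loss has a risk that is quasar-convex with respect to the true map, and every radial one has a local minimizer near the zero map. For $\rho<\rho_d$, the stabilized capped loss of Kabgani, Lara, and Ahookhosh, suitably tuned, has a strongly quasar-convex risk. We also find the best quasar-convexity constant over all losses with nonincreasing weights, up to a factor polynomial in $d$. The capped loss attains it, whereas the pseudo-Huber, Cauchy, and Welsch losses have constants exponentially small in $1/(1-\rho)$ in every dimension.
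\end{abstract}

\section{Introduction}\label{sec:intro}
Feature alignment fits a linear map from the representation of a student model to that of a teacher. Under \emph{replacement corruption}, some samples are paired with the teacher feature of a different sample. Such features look legitimate, and they pull the fitted map toward zero. A loss that discounts large residuals weakens this pull, but it may also create local minimizers. Kabgani, Lara, and Ahookhosh \cite{KLA} proposed the \emph{stabilized capped loss}
\[
\Phi_{\tau,\mu}(z):=\min\{\norm z,\tau\}+\mu\norm z^2,\qquad \tau,\mu>0.
\]
They proved that its alignment objective is strongly quasar-convex when the data can be fitted exactly \cite[Section~3.1]{KLA}. They also observed that it outperforms the squared, Huber, pseudo-Huber, Cauchy, and Welsch losses under replacement corruption \cite[Section~5]{KLA}. That comparison of six losses suggests a question about all losses:

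``{\it Which loss tolerates the most replacement corruption while keeping a benign landscape around the true alignment map, and how much does it tolerate?}''

We measure the quality of a landscape by the notion used in \cite{KLA}.
\begin{definition}[\textbf{(Strong) quasar-convexity}]
Let $\kappa\in(0,1]$ and $\gamma\ge0$. A function $h:\R^{d\times n}\to\R$ is $(\kappa,\gamma)$-strongly quasar-convex with respect to $\Ws$ if $\Ws$ minimizes $h$ and, for all $W$ and all $\lambda\in[0,1]$,
\begin{equation}\label{eq:qc}
h(\lambda\Ws+(1-\lambda)W)\le\kappa\lambda h(\Ws)+(1-\kappa\lambda)h(W)-\lambda\left(1-\tfrac{\lambda}{2-\kappa}\right)\tfrac{\kappa\gamma}{2}\norm{W-\Ws}_F^2 .
\end{equation}
The case $\gamma=0$ is called $\kappa$-quasar-convexity.
\end{definition}

Let the true map $\Ws\in\R^{d\times n}$ have rank $d$, and let $x,x'\sim\mathcal N(0,I_n)$ be independent student features. At corruption level $\rho\in(0,1)$, the \emph{risk} of a loss $\ell:\R^d\to\R$ is
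\begin{equation}\label{eq:risk}
F(W):=(1-\rho)\,\E\,\ell(Wx-\Ws x)+\rho\,\E\,\ell(Wx-\Ws x').
\end{equation}
Quasar-convexity of a risk always refers to $\Ws$. Our results are stated in terms of
\begin{equation}\label{eq:mb}
m_b:=\max_{0\le w\le1}\frac{w(1-w)^{b+1}}{(1+w^2)^{b/2+1}},\qquad \rho_b:=\frac1{1+m_b},\qquad b\ge0.
\end{equation}
The function $b\mapsto\rho_b$ increases continuously from $2\sqrt2-2$ toward $1$. For instance, $\rho_1\approx0.885$, $\rho_2\approx0.913$, and $\rho_{10}\approx0.970$. The \emph{corruption index} $a=a(\rho)$ is the solution of $\rho_a=\rho$, with $a:=0$ if $\rho<\rho_0$. It satisfies $a\sim1/(e(1-\rho))$ as $\rho\to1$. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item {\bf (A barrier for all monotone losses)} If $\rho\ge\rho_d$, no loss that is nondecreasing along rays has a quasar-convex risk. This covers every loss that is itself quasar-convex with respect to the origin. If the loss is also radial, the risk has a local minimizer of norm less than $\norm{\Ws}_F/(d+2)$, whatever the singular values of $\Ws$ (Theorems~\ref{thm:barrier} and~\ref{thm:trap}). Monotonicity cannot be dropped (Appendix~\ref{app}).
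\item {\bf (The capped loss reaches the barrier)} If $\rho<\rho_d$, the risk of $\Phi_{\tau,\mu}$ is strongly quasar-convex for explicit $\tau$ and $\mu$ (Theorem~\ref{thm:capped}). The same threshold governs the empirical objective for large samples (Theorem~\ref{thm:sample}).
\item {\bf (The capped loss has the best constant)} Over all losses with nonincreasing weights, and uniformly in $\rho<\rho_d$, the best quasar-convexity constant is
\begin{equation}\label{eq:Theta}
\Theta(d,\rho):=e^{a/2}\left(1-\frac ad\right)^{d/2+1}
\end{equation}
up to a factor polynomial in $d$. The capped loss attains it once the teacher features are whitened (Theorem~\ref{thm:optimal}). The pseudo-Huber, Cauchy, and Welsch losses satisfy $\kappa\le(a+4)^2e^{-a/2}$ for every scale and every quadratic stabilizer (Theorem~\ref{thm:smooth}). At $1-\rho=d^{-1/2}$, for example, this is $e^{-\Omega(\sqrt d)}$, against $d^{-\mathcal O(1)}$ for the capped loss.
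\end{itemize}

\subsection{Related work}
{\bf Quasar-convexity of robust objectives.}
Smooth quasar-convex optimization is studied in \cite{HMR,HSS}, and the nonsmooth theory is developed in \cite{ABKLY}. The closest work is \cite{KLA}, from which we take the capped loss and the corruption model. There, quasar-convexity passes from the loss to the objective because all residuals vanish at $\Ws$, which fails for every $\rho>0$. Exact quasar-convexity moduli of given functions, including the Geman--McClure loss, are computed in \cite{Moduli}. Here the function is a corrupted risk, and we optimize over the loss.

{\bf Landscapes of nonconvex M-estimators.}
Mei, Bai, and Montanari \cite{MBM} prove uniqueness of the stationary point in robust regression with symmetric noise independent of the features. Montanari and Saeed \cite{MS} analyze local minimizers when the sample size is proportional to the dimension. Replacement errors are correlated with the features. For errors of that kind, Zhang, Mei, Shi, and Xu \cite{ZMSX} prove uniqueness of the stationary point for a given smooth loss and a sufficiently small contamination level, and they point out that tractability degrades as the level grows. We know of no earlier exact threshold for replacement corruption, nor of an obstruction in this model that applies to all monotone losses. Wang, D\'iaz, and Jiang \cite{WDJ} show that a benign population landscape need not pass to a nonsmooth empirical objective, so we prove this step separately.

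{\bf Regression with mismatched data.}
Convex robust estimators are analyzed for a small fraction of mismatches in \cite{SB,SBL}. The pseudo-likelihood method of \cite{SDB} tolerates any constant fraction in theory, and its authors report a practical limit near $0.7$. Our threshold concerns landscapes and is not a limit on estimation. Indeed, the squared loss has the minimizer $(1-\rho)\Ws$, a bias that can be corrected when $\rho$ is known; cf.\ \cite{LL}.

\section{Preliminaries and notation}\label{sec:prelim}
The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\chi_k$ for the norm of a standard Gaussian vector in $\R^k$, and $u$ for an independent uniform point on the unit sphere of $\R^d$. To each $w\in[0,1]$ we attach
\[
t:=1-w,\qquad s:=\sqrt{1+w^2},
\]
so that $s^2=t^2+2w$ and $m_b=\max_w (wt/s^2)(t/s)^b$.

\begin{definition}[\textbf{Classes of losses}]
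A \emph{loss} is a continuous function $\ell:\R^d\to\R$ of polynomial growth with $\ell(0)=0$ and $\ell\not\equiv0$. We say that it
\begin{enumerate}
\item is \emph{radial} if $\ell(z)=\phi(\norm z)$ for some $\phi$;
\item is \emph{monotone} if $r\mapsto\ell(rz)$ is nondecreasing on $[0,\infty)$ for every $z$;
\item has \emph{nonincreasing weights} if it is monotone and $v\mapsto\ell(\sqrt v\,z)$ is concave on $[0,\infty)$ for every $z$;
\item has \emph{log-convex weights} if $\ell(z)=\int_0^{\norm z^2}\omega(v)\,dv$, where $\omega$ is positive, nonincreasing, and log-convex on $(0,\infty)$.
\end{enumerate}
\end{definition}
For a radial loss, (c) says that the weight $\phi'(r)/r$ of reweighted least squares is nonnegative and nonincreasing. It holds for $\Phi_{\tau,\mu}$, the Huber loss, and the anisotropic losses of \cite[Section~3.2]{KLA}. The stronger property (d) holds for the squared, pseudo-Huber, Cauchy, Geman--McClure, and Welsch losses \cite{Barron}, and for $\norm z^\theta$ with $0<\theta\le2$. Both properties survive the addition of $\mu\norm z^2$.

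\subsection{Quasar-convexity along rays}
For a function $h$ and a direction $U$ with $\norm U_F=1$, set $h_U(r):=h(\Ws+rU)-h(\Ws)$ for $r\ge0$. We use the following form of the first-order characterization in \cite[Theorem~31]{ABKLY}.

\begin{lemma}[\textbf{Ray criterion}]\label{lem:ray}
Let $h:\R^{d\times n}\to\R$.
\begin{enumerate}
\item If $h$ is $\kappa$-quasar-convex, then $rh_U'(r)\ge\kappa h_U(r)\ge0$ wherever the derivative exists.
\item If every $h_U$ is nonnegative and locally Lipschitz, with $rh_U'(r)\ge\kappa h_U(r)+\kappa\gamma r^2/2$ for almost every $r$, then $h$ is $(\kappa,\gamma)$-strongly quasar-convex.
\item If every $h_U$ is locally Lipschitz, with $A(1+r)\le h_U'(r)\le B(1+r)$ for almost every $r$, where $0<A\le B$, then $h$ is $(A/B,B)$-strongly quasar-convex.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $\lambda\downarrow0$ in \eqref{eq:qc}. For (b), put $q:=\kappa\gamma/(2(2-\kappa))$. The function $r^{-\kappa}(h_U(r)-qr^2)$ is nondecreasing, and its limit at $0$ is nonnegative. Hence
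\[
h_U((1-\lambda)r)-q(1-\lambda)^2r^2\le(1-\lambda)^\kappa\left(h_U(r)-qr^2\right)\le(1-\kappa\lambda)\left(h_U(r)-qr^2\right),
\]
which rearranges to \eqref{eq:qc}. For (c), apply (b) with $0\le h_U(r)\le B(r+r^2/2)$.
\end{proof}

\subsection{Properties of the threshold}
\begin{lemma}[\textbf{Threshold constants}]\label{lem:mb}
The maximum in \eqref{eq:mb} is attained at the positive root $\bar w_b$ of $(b+1)w^2+(b+2)w=1$. At $w=\bar w_b$,
\begin{equation}\label{eq:wb}
\frac1{b+3}<w<\frac1{b+2},\qquad \frac{s^2}{t^2}\le1+8w,\qquad w\le\log\frac st\le1.
\end{equation}
Moreover, $c/(b+1)\le m_b<1$, $bm_b\to1/e$ as $b\to\infty$, and
\begin{equation}\label{eq:mdiff}
\left(1+\frac{b-b'}{b+3}\right)m_b\le m_{b'}\le e^{b-b'}m_b,\qquad 0\le b'<b.
\end{equation}
\end{lemma}
\begin{proof}
The derivative of the maximand has the sign of $1-(b+2)w-(b+1)w^2$. At the root, $(b+2)w<1$, so $(b+1)w^2<w$ and $(b+3)w>1$. The rest of \eqref{eq:wb} follows from $1/2<t\le e^{-w}$ and $s^2=t^2+2w$. In particular, $(t/s)^b\ge e^{-4bw}\ge e^{-4}$, which gives the lower bound on $m_b$. As $b\to\infty$, we have $bw\to1$ and $\log(s/t)=w+\mathcal O(w^2)$, which gives the limit. For \eqref{eq:mdiff}, evaluate each of the two maximands at the maximizer of the other.
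\end{proof}

\section{A corruption barrier for all monotone losses}\label{sec:barrier}
The obstruction lies on the segment from $\Ws$ to $0$. At $W=w\Ws$, a clean residual has the law of $t\Ws x$, and a corrupted one has the law of $s\Ws x$. Define
\[
g(r):=\E\,\ell(r\Ws x),\qquad \psi(r):=rg'(r),\qquad f(t):=F((1-t)\Ws)-F(\Ws).
\]
For $0<t<1$, we then have
\begin{equation}\label{eq:segment}
f(t)=(1-\rho)g(t)-\rho\big(g(\sqrt2)-g(s)\big),\qquad tf'(t)=(1-\rho)\psi(t)-\rho\,\frac{wt}{s^2}\,\psi(s).
\end{equation}
A good loss must therefore make $\psi$ decay quickly.

\subsection{Failure of quasar-convexity}
The next lemma shows that the dimension limits this decay.

\begin{lemma}[\textbf{Gaussian profile of a monotone loss}]\label{lem:profile}
If $\ell$ is monotone, then $\psi(r)=r^{-d}L(r^{-2})$, where $L$ is positive, strictly decreasing, and log-convex on $(0,\infty)$. In particular,
\begin{equation}\label{eq:decay}
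\psi(s)>(t/s)^d\,\psi(t),\qquad 0<w<1.
\end{equation}
\end{lemma}
\begin{proof}
Put $\bar\ell(y):=\E\,\ell\big(y(\Ws\Ws^\top)^{1/2}u\big)$. This function is continuous and nondecreasing, vanishes at $0$, and is not identically zero. Moreover,
\[
g(r)=\E\,\bar\ell(r\chi_d)=\int_0^\infty\Pr(\chi_d>y/r)\,d\bar\ell(y).
\]
The density of $\chi_d$ is proportional to $y^{d-1}e^{-y^2/2}$. Differentiation gives the stated formula, with $L(v)$ a positive multiple of $\int_0^\infty y^de^{-vy^2/2}\,d\bar\ell(y)$. This integral is positive and strictly decreasing in $v$, and it is log-convex by H\"older's inequality.
\end{proof}

\begin{theorem}[\textbf{Corruption barrier}]\label{thm:barrier}
If $\ell$ is monotone and $\rho\ge\rho_d$, then $F$ is not $\kappa$-quasar-convex for any $\kappa\in(0,1]$.
\end{theorem}
\begin{proof}
At $w=\bar w_d$, \eqref{eq:segment} and \eqref{eq:decay} give $tf'(t)<(1-\rho-\rho m_d)\psi(t)\le0$. Now apply Lemma~\ref{lem:ray}(a).
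\end{proof}

\begin{remark}[\textbf{Convex losses fail earlier}]
If $\ell$ is monotone and convex, then $g'(0+)\le g'(\sqrt2)$, so $f'(0+)\le(1-\rho-\rho/\sqrt2)\,g'(\sqrt2)$. Thus $\Ws$ is not even a local minimizer once $\rho>2-\sqrt2\approx0.586$, in any dimension.
\end{remark}

\subsection{A collapsed local minimizer}
A dip along one segment need not be a local minimum, since there may be a way out in another direction. For radial losses, we now construct a local minimizer in the full matrix space.

\begin{theorem}[\textbf{Collapsed local minimizer}]\label{thm:trap}
Let $\ell$ be radial and monotone, and let $\rho\ge\rho_d$. Then there is a nonempty open set $\mathcal V\subseteq\{W:\norm W_F<\norm{\Ws}_F/(d+2)\}$ such that $\inf_{\mathcal V}F<\min_{\partial\mathcal V}F$. In particular, $F$ has a local minimizer in $\mathcal V$.
\end{theorem}
\begin{proof}
By orthogonal invariance, we may assume $\Ws=[\diag(\sigma_1,\dots,\sigma_d)\ \ 0]$ with $\sigma_i>0$. Let $G(M):=\E\,\ell(Z)$ for $Z\sim\mathcal N(0,M)$. This function is smooth on positive definite matrices, and
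\[
F(W)=(1-\rho)G(T)+\rho G(S),\qquad T:=(W-\Ws)(W-\Ws)^\top,\quad S:=WW^\top+\Ws\Ws^\top.
\]

\emph{Step 1: diagonal matrices.} For diagonal $M\succ0$, let $G_i(M):=\partial G(M)/\partial M_{ii}$, and let $p_M$ be the density of $\mathcal N(0,M)$. With the other coordinates $z_{-i}$ fixed, $\ell$ is even in $z_i$ and nondecreasing in $|z_i|$. The computation of Lemma~\ref{lem:profile}, in this one coordinate, gives
\[
M_{ii}\,G_i(M)=\int_{\R^{d-1}}\int_{z_i>0}z_i\,p_M(z)\,d_{z_i}\ell(z)\,dz_{-i}>0.
\]
If $0\prec T\prec S$ are diagonal, then $p_S(z)>(\det T/\det S)^{1/2}p_T(z)$ for $z\ne0$. Therefore
\begin{equation}\label{eq:coordinate}
S_{ii}\,G_i(S)>(\det T/\det S)^{1/2}\,T_{ii}\,G_i(T).
\end{equation}
For $\mathbf w\in[0,\bar w_d]^d$, let $D(\mathbf w):=[\diag(w_i\sigma_i)\ \ 0]$. At this point, $T=\diag(\sigma_i^2t_i^2)$ and $S=\diag(\sigma_i^2s_i^2)$. With $A_i:=(1-\rho)G_i(T)$ and $B_i:=\rho G_i(S)$, we have
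\[
\partial_{w_i}F(D(\mathbf w))=2\sigma_i^2\,(w_iB_i-t_iA_i).
\]
This derivative is negative on the face $w_i=0$. It is positive on the face $w_i=\bar w_d$, because $t/s$ decreases in $w$ and so, by \eqref{eq:coordinate},
\[
\frac{w_iB_i}{t_iA_i}>\frac{\rho}{1-\rho}\,\frac{w_it_i}{s_i^2}\prod_{j=1}^d\frac{t_j}{s_j}\ge\frac{\rho\,m_d}{1-\rho}\ge1.
\]
Hence the set $\mathcal M$ of minimizers of $F\circ D$ over the box is a compact subset of its interior. On $\mathcal M$, we have $w_iB_i=t_iA_i$ and $w_i<1/3$, so $A_i\le B_i/2$.

\emph{Step 2: the remaining directions.} Let $\mathcal Z$ be the space of $d\times n$ matrices with zero diagonal. For $\epsilon\in\{\pm1\}^n$, the map $W_{ij}\mapsto\epsilon_i\epsilon_jW_{ij}$ preserves $F$ and fixes $D(\mathbf w)$. Consequently, the gradient of $F$ at every $D(\mathbf w)$ is orthogonal to $\mathcal Z$. For the same reason, the Hessian on $\mathcal Z$ couples two entries $(i,j)$ and $(k,l)$ only if $\{i,j\}=\{k,l\}$. We show that each block is positive definite when $\mathbf w\in\mathcal M$.

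If $j>d$, setting $W_{ij}=\xi$ adds $\xi^2$ to $T_{ii}$ and $S_{ii}$ and changes nothing else. The second-order term of $F$ is $(A_i+B_i)\xi^2$.

If $i<j\le d$, set $W_{ij}=\xi$ and $W_{ji}=\zeta$. This adds $\xi^2$ to the $(i,i)$ entries of $T$ and $S$, adds $\zeta^2$ to their $(j,j)$ entries, and creates the entries
\[
T_{ij}=-(\xi\sigma_jt_j+\zeta\sigma_it_i),\qquad S_{ij}=\xi\sigma_jw_j+\zeta\sigma_iw_i.
\]
Let $M$ be either perturbed matrix and $Z\sim\mathcal N(0,M)$. Given the other coordinates, $Z_j$ is Gaussian with variance $M_{jj}-M_{ij}^2/M_{ii}$. Removing its conditional mean makes $|Z_j|$ stochastically smaller, and so does not increase $\E\,\ell(Z)$. Thus $G(M)$ is at least the value of $G$ at the diagonal part of $M$ with $M_{jj}$ reduced by $M_{ij}^2/M_{ii}$. The same holds with $i$ and $j$ exchanged. To second order, the entry $M_{ij}$ therefore lowers $G$ by at most $M_{ij}^2\min\{G_j/M_{ii},G_i/M_{jj}\}$.

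Put $X:=\sqrt{B_i}\,|\xi|$ and $Y:=\sqrt{B_j}\,|\zeta|$. The two resulting decreases of $F$ are at most
\[
T_{ij}^2\min\Big\{\frac{A_j}{\sigma_i^2t_i^2},\frac{A_i}{\sigma_j^2t_j^2}\Big\}\le\big(\sqrt{A_i}\,|\xi|+\sqrt{A_j}\,|\zeta|\big)^2,\qquad
S_{ij}^2\min\Big\{\frac{B_j}{\sigma_i^2s_i^2},\frac{B_i}{\sigma_j^2s_j^2}\Big\}\le\frac{(X+Y)^2}9.
\]
The diagonal entries contribute $(A_i+B_i)\xi^2+(A_j+B_j)\zeta^2$. Since $2\sqrt{A_iA_j}\,|\xi\zeta|\le XY$, the second-order term of $F$ is at least
\[
X^2+Y^2-XY-\tfrac19(X+Y)^2\ge\tfrac5{18}(X^2+Y^2).
\]

\emph{Step 3: conclusion.} By compactness, there are an open neighborhood $\mathcal U$ of $\mathcal M$, with closure inside the open box, and $\varepsilon>0$ such that the Hessian is positive definite on $\mathcal Z$ throughout the closure of
\[
\mathcal V:=\{D(\mathbf w)+E:\ \mathbf w\in\mathcal U,\ E\in\mathcal Z,\ \norm E_F<\varepsilon\}.
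\]
On this closure, $F(D(\mathbf w)+E)>F(D(\mathbf w))$ for $E\ne0$. Its minimizers are therefore exactly the points of $D(\mathcal M)\subset\mathcal V$. Since $\bar w_d<1/(d+2)$, the norm bound holds for small $\varepsilon$.
\end{proof}

\section{The stabilized capped loss reaches the barrier}\label{sec:capped}
We now need to control every ray from $\Ws$. The first lemma writes the risk as an average of problems with a vector unknown.

\begin{lemma}[\textbf{Reduction to one output direction}]\label{lem:slice}
Let $\ell(z)=\phi(\norm z)$ and $\varphi(r):=\E\,\phi(r\chi_d)$. Then $F(W)=\E\,K(W^\top u,\Ws^\top u)$, where
\[
K(v,v_\star):=(1-\rho)\,\varphi(\norm{v-v_\star})+\rho\,\varphi\Big(\sqrt{\norm v^2+\norm{v_\star}^2}\Big).
\]
\end{lemma}
\begin{proof}
If $Z\sim\mathcal N(0,M)$, then $\norm Z^2$ has the law of $\chi_d^2\,u^\top Mu$. Apply this to both residuals in \eqref{eq:risk}.
\end{proof}

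Let $P$ be the distribution function of $\chi_{d+1}$, and let $c_d:=\E\chi_d\in[\sqrt d/2,\sqrt d]$. Since $\E[\chi_d\mathbf 1_{\chi_d<y}]=c_dP(y)$, the loss $\Phi_{\tau,\mu}$ has
\begin{equation}\label{eq:phiprime}
\varphi'(r)=c_dP(\tau/r)+2\mu dr.
\end{equation}
Integrating the identity $(yP'(y))'=(d+1-y^2)P'(y)$ gives
\begin{equation}\label{eq:elastic}
d+1-y^2\le\frac{yP'(y)}{P(y)}\le d+1,\qquad y>0.
\end{equation}
Thus a small cap comes close to the fastest decay that \eqref{eq:decay} allows. The next lemma quantifies this.

\begin{lemma}[\textbf{Admissible caps}]\label{lem:cap}
Let $0\le b<d$ and $0<\tau\le\tau_b:=m_b^{1/(b+1)}\sqrt{d-b}$. Then
\[
\frac ws\,P(\tau/s)\le m_b\,P(\tau/t),\qquad 0\le w<1.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:elastic}, $P(y)/y^{b+1}$ is nondecreasing on $(0,\sqrt{d-b}]$. Put $t_0:=m_b^{1/(b+1)}<1$. If $t\ge t_0$, then $P(\tau/s)\le(t/s)^{b+1}P(\tau/t)$, and the definition of $m_b$ applies. If $t<t_0$, then $P(\tau/s)\le P(\tau)\le t_0^{b+1}P(\tau/t_0)\le m_bP(\tau/t)$.
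\end{proof}

Because $\Phi_{\tau,\mu}(\lambda z)=\lambda\Phi_{\tau/\lambda,\lambda\mu}(z)$ for $\lambda>0$, we may normalize $\sigma_{\min}(\Ws)=1$. We write $\sigma:=\sigma_{\max}(\Ws)$ and call the teacher \emph{whitened} if $\sigma=1$.

\begin{theorem}[\textbf{Strong quasar-convexity below the barrier}]\label{thm:capped}
Let $\sigma_{\min}(\Ws)=1$ and $\rho<\rho_d$. Choose $b\in[0,d)$ with $\rho<\rho_b$, and put $\eta:=1-\rho/\rho_b$. Let $\ell=\Phi_{\tau,\mu}$ with
\[
0<\tau\le\tau_b,\qquad 0<\mu\le\bar\mu:=\frac{\eta\,c_d\,P(\tau/\sigma)}{4d\sigma},
\]
and put $\nu:=(1-\rho)\mu$.
\begin{enumerate}
\item For all $r>0$ and $\norm U_F=1$, we have $\nu(1+r)\le F_U'(r)\le\frac32(1+r)$. Hence $F$ is $(2\nu/3,3/2)$-strongly quasar-convex.
\item If the teacher is whitened and $\mu=\bar\mu$, then $F$ is $(\kappa,\nu/\kappa)$-strongly quasar-convex with
\[
\kappa=\frac{(1-\rho)\,\eta\,P(\tau)}{12\,\tau}.
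\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $v_\star\in\R^n$ with $\alpha:=\norm{v_\star}\in[1,\sigma]$, and a unit vector $\xi\in\R^n$. Let $k(r):=K(v_\star+r\xi,v_\star)-K(v_\star,v_\star)$. We claim that
\begin{equation}\label{eq:kprime}
k'(r)\ge\tfrac12\eta c_dP(\tau/r)+d\nu(1+r),\qquad r>0.
\end{equation}
Put $v:=v_\star+r\xi$ and $R:=(\norm v^2+\alpha^2)^{1/2}$. By \eqref{eq:phiprime} and $\ip v\xi\ge r-\alpha$,
\[
k'(r)=(1-\rho)\varphi'(r)+\rho\frac{\varphi'(R)}R\ip v\xi\ge c_d\left[(1-\rho)P(\tau/r)+\rho\,\frac{r-\alpha}R\,P(\tau/R)\right]+2\mu d(r-\rho\alpha).
\]
Note that $\eta=1-\rho-\rho m_b$. If $r\ge\alpha$, the bracket is at least $\eta P(\tau/r)$, and the last term is at least $2d\nu r\ge d\nu(1+r)$. This gives \eqref{eq:kprime}.

If $r<\alpha$, write $r=\alpha t$. Then $\norm v\ge\alpha w$ and $R\ge\alpha s$. Lemma~\ref{lem:cap}, applied with the cap $\tau/\alpha$, yields
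\[
\frac{\alpha-r}R\,P(\tau/R)\le\frac ws\,P\Big(\frac{\tau}{\alpha s}\Big)\le m_bP(\tau/r).
\]
So the bracket is again at least $\eta P(\tau/r)$. By the choice of $\mu$, we have $\frac12\eta c_dP(\tau/r)\ge2\mu d\alpha$. Since $2\mu d(\alpha+r-\rho\alpha)\ge d\nu(1+r)$, \eqref{eq:kprime} follows.

(a) Let $\lambda:=\norm{U^\top u}$, so that $0<\lambda\le1$ almost surely and $\E\lambda^2=1/d$. By Lemma~\ref{lem:slice}, $F_U(r)=\E\,k(r\lambda)$, where $k$ is built from $v_\star=\Ws^\top u$ and $\xi=U^\top u/\lambda$. Hence
\[
F_U'(r)\ge d\nu\,\E[\lambda+r\lambda^2]\ge\nu(1+r).
\]
For the upper bound, the capped term contributes at most $\E\norm{Ux}\le1$, and the quadratic term contributes $2\mu(r+\rho\ip{\Ws}U)$. It remains to use
\begin{equation}\label{eq:musmall}
\mu\le\mu\norm{\Ws}_F\le\mu\sigma\sqrt d\le\tfrac14
\end{equation}
and Lemma~\ref{lem:ray}(c).

(b) By \eqref{eq:elastic}, $P(y)/y$ is nondecreasing on $(0,1]$. Thus $P(\tau)\le\tau$, and $P(y)\ge\min\{y,1\}P(\tau)/\tau$ for all $y\ge\tau$. Now $\frac12\eta c_dP(\tau)=2\mu d\ge2d\nu$. Using the first term of \eqref{eq:kprime} for $r\le1$ and the second for $r\ge1$, we obtain
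\[
rk'(r)\ge\frac{2d\nu}\tau\min\{r,\tau\}.
\]
The capped part of $\varphi$ is $\sqrt d$-Lipschitz with values in $[0,\tau]$, and $R$ is $1$-Lipschitz in $r$. Together with $rk'(r)\ge d\nu(r+r^2)$, this gives
\[
k(r)\le\sqrt d\min\{r,\tau\}+\mu d(r^2+2r)\le\left(\frac{\sqrt d\,\tau}{2d\nu}+\frac2{1-\rho}\right)rk'(r)\le\frac{6\tau}{(1-\rho)\eta P(\tau)}\,rk'(r).
\]
Averaging over $u$ yields $rF_U'(r)\ge2\kappa F_U(r)$. By (a), also $rF_U'(r)\ge\nu r^2$. Take the mean of these two inequalities and apply Lemma~\ref{lem:ray}(b).
\end{proof}

\begin{remark}[\textbf{Choice of parameters}]
Parameters that are admissible for $\rho$ remain admissible for all smaller corruption levels, so only an upper bound on $\rho$ is needed. By \eqref{eq:musmall} and $\tau\le\sqrt d$, they satisfy the condition $\mu\tau<1/2$ of \cite{KLA}.
\end{remark}

\section{Optimal quasar-convexity constants}\label{sec:optimal}
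The constant $\kappa$ enters the complexity bounds of first-order and proximal methods \cite{ABKLY,HSS}. We now determine how large it can be below the barrier.

\subsection{Losses with nonincreasing weights}
Both upper bounds of this section test quasar-convexity at the single point $\bar w_a\Ws$.

\begin{lemma}[\textbf{One-point test}]\label{lem:test}
Let $\rho=\rho_a$ with $0\le a<d$. Suppose that $\ell$ has nonincreasing weights and that $F$ is $\kappa$-quasar-convex. At $w=\bar w_a$, put $\Lambda:=g(t)/\psi(t)$. Then
\begin{equation}\label{eq:test}
\psi(s)\le(t/s)^a\psi(t),\qquad \kappa\,(\Lambda-a-3)\le\min\{1,d-a\}.
\end{equation}
\end{lemma}
\begin{proof}
Since $m_a=(1-\rho)/\rho$, we have $\rho wt/s^2=(1-\rho)(s/t)^a$. By \eqref{eq:segment} and Lemma~\ref{lem:ray}(a),
\[
0\le\kappa f(t)\le tf'(t)=(1-\rho)\big[\psi(t)-(s/t)^a\psi(s)\big].
\]
This proves the first inequality. By \eqref{eq:decay} and \eqref{eq:wb}, the bracket is at most $(1-(t/s)^{d-a})\psi(t)\le\min\{1,d-a\}\psi(t)$. Next, the concavity of $v\mapsto g(\sqrt v)$ and the inequality $f'(t)\ge0$ give
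\[
\rho\big(g(\sqrt2)-g(s)\big)\le\frac{\rho\,\psi(s)}{2s^2}\le\frac{(1-\rho)\psi(t)}{2wt}\le(1-\rho)(a+3)\psi(t).
\]
Thus $f(t)\ge(1-\rho)(\Lambda-a-3)\psi(t)$, and the second inequality follows.
\end{proof}

\begin{theorem}[\textbf{Optimal constant}]\label{thm:optimal}
There is an absolute constant $C$ such that the following statements hold for all $d\ge1$ and $\rho<\rho_d$, with $\Theta$ as in \eqref{eq:Theta}.
\begin{enumerate}
\item If $\ell$ has nonincreasing weights and $F$ is $\kappa$-quasar-convex, then $\kappa\le(2d)^C\,\Theta(d,\rho)$.
\item If the teacher is whitened, then for some $\tau,\mu,\gamma>0$ the risk of $\Phi_{\tau,\mu}$ is $(\kappa,\gamma)$-strongly quasar-convex with $\kappa\ge(2d)^{-C}\,\Theta(d,\rho)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $I(y):=y-1-\log y$, $\beta:=1-a/d$, and $H:=e^{a/2}\beta^{d/2}=e^{-dI(\beta)/2}\le1$. Then $\Theta=\beta H$.

(a) If $\rho\le\rho_0$, then $\Theta=1$ and there is nothing to prove. Otherwise, take $w=\bar w_a$ and let $L$ be as in Lemma~\ref{lem:profile}. The first inequality of \eqref{eq:test} gives
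\[
\log L(s^{-2})-\log L(t^{-2})\le\frac{d-a}2\log\frac{s^2}{t^2}\le\frac{d\beta s^2}2\,(t^{-2}-s^{-2}).
\]
By convexity, the slope of $\log L$ on $[t^{-2},\infty)$ is at least $-d\beta s^2/2$. Hence, for $y\ge1$,
\[
\log\frac{\psi(t/\sqrt y)}{\psi(t)}\ge\frac d2\log y-\frac{s^2}{2t^2}\,d\beta(y-1).
\]
If $1\le\beta y\le1+1/d$, then $d\beta(y-1)\le a+1$. By \eqref{eq:wb}, the right-hand side is then at least
\[
-\frac d2\log\beta-\frac{(1+8w)(a+1)}2\ge-\log H-5.
\]
Since $g(t)=\frac12\int_1^\infty\psi(t/\sqrt y)\,dy/y$, we conclude that $\Lambda\ge c/(dH)$.

If $\Lambda\ge2(a+3)$, then \eqref{eq:test} gives $\kappa\le2d\beta/\Lambda\le Cd^2\Theta$. Otherwise, $H\ge c/d^2$. As $H^2\le H^{2/d}\le e\beta$, we get $\Theta\ge H^3/e\ge(2d)^{-C}$, and the bound $\kappa\le1$ suffices.

(b) Put
\[
a':=\max\big\{a,\tfrac12\sqrt{d\log d}\big\},\qquad\beta':=1-a'/d,\qquad b:=a'+\beta'/2<d.
\]
We apply Theorem~\ref{thm:capped}(b) with $\tau=\tau_b$ and bound each factor of its constant. By Lemma~\ref{lem:mb},
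\[
1-\rho\ge\frac cd,\qquad \eta\ge1-\frac{\rho_{a'}}{\rho_b}=\frac{m_{a'}-m_b}{1+m_{a'}}\ge\frac{c\beta'}{d^2}.
\]
The density $P'$ is largest at $\sqrt d$, and $P'(\sqrt d)\ge c$ because $\chi_{d+1}$ has variance at most $1$. By \eqref{eq:elastic},
\[
\frac{P(\tau)}\tau\ge\frac{P'(\tau)}{d+1}=\frac{P'(\sqrt d)}{d+1}\,e^{-dI(\tau^2/d)/2}.
\]
We have $\tau^2/d=\beta'e^{-\delta}$, where
\[
0<\delta:=-\log\Big(1-\frac1{2d}\Big)+\frac{2\log(1/m_b)}{b+1}\le\frac{C\log(2d)}{a'+1}.
\]
Since $(a'+1)^2\ge cd\log(2d)$, it follows that
\[
d\big[I(\beta'e^{-\delta})-I(\beta')\big]=d\big[\delta-\beta'(1-e^{-\delta})\big]\le a'\delta+\tfrac12d\delta^2\le C\log(2d).
\]
Altogether, $\kappa\ge(2d)^{-C}\beta'e^{-dI(\beta')/2}$. If $a'=a$, this is the claim. Otherwise $\beta'\ge1/2$ and $dI(\beta')\le a'^2/d\le\log d$, so $\kappa\ge(2d)^{-C}\ge(2d)^{-C}\Theta$.
\end{proof}

\begin{remark}[\textbf{General teachers}]
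The covariance $\Ws\Ws^\top$ of the teacher features is unaffected by replacement corruption. The loss $z\mapsto\Phi_{\tau,\mu}((\Ws\Ws^\top)^{-1/2}z)$ has nonincreasing weights, and an invertible linear change of $W$ preserves $\kappa$. Hence Theorem~\ref{thm:optimal}(a) is sharp, up to the polynomial factor, for every $\Ws$.
\end{remark}

\begin{remark}[\textbf{A second transition}]
We have $\log(1/\Theta)\ge a^2/(4d)$ for all $a<d$, and $\log(1/\Theta)\le a^2/(2d)+1$ for $a\le d/2$. Thus, as $d\to\infty$, a constant $\kappa\ge d^{-\mathcal O(1)}$ is achievable in this class exactly when $1-\rho=\Omega(1/\sqrt{d\log d})$. This limit is reached well before the barrier at $1-\rho\sim1/(ed)$. For fixed $d$, \eqref{eq:mdiff} shows that the best constant has order $(\rho_d-\rho)^{d/2+1}$ as $\rho\uparrow\rho_d$.
\end{remark}

\subsection{Losses with log-convex weights}
The weight of the capped loss drops abruptly at $\tau$, which lets it exploit the concentration of residual norms in high dimension. Losses with log-convex weights obey a bound that does not improve with $d$.

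\begin{theorem}[\textbf{Exponentially small constants for log-convex weights}]\label{thm:smooth}
If $\ell$ has log-convex weights and $F$ is $\kappa$-quasar-convex, then $\kappa\le(a+4)^2e^{-a/2}$.
\end{theorem}
\begin{proof}
The bound is trivial if $a=0$, and $a<d$ by Theorem~\ref{thm:barrier}. We may therefore use Lemma~\ref{lem:test} with $w=\bar w_a$. By H\"older's inequality,
\[
J(v):=\frac{d}{dv}\,g(\sqrt v)=\E\big[\norm{\Ws x}^2\,\omega(v\norm{\Ws x}^2)\big]
\]
is log-convex. Since $\psi(r)=2r^2J(r^2)$, \eqref{eq:test} gives $J(s^2)\le(t/s)^{a+2}J(t^2)$. As $\log(s^2/t^2)\ge(s^2-t^2)/s^2$, the slope of $\log J$ on $(0,t^2]$ is at most $-(a+2)/(2s^2)$. Put
\[
y:=\frac{(a+2)t^2}{2s^2}=\frac{a+2}2\Big(1-\frac{2w}{s^2}\Big)\ge\frac a2.
\]
Then $J(v)\ge J(t^2)e^{y(1-v/t^2)}$ for $0<v\le t^2$, and so
\[
\Lambda=\frac{\int_0^{t^2}J(v)\,dv}{2t^2J(t^2)}\ge\frac{e^y-1}{2y}\ge\frac{e^y}{2(1+y)}\ge\frac{e^{a/2}}{a+2}.
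\]
Finally, \eqref{eq:test} and $\kappa\le1$ give $\kappa\Lambda\le a+4$.
\end{proof}

\section{Application to the empirical alignment objective}\label{sec:sample}
Let $x_1,\dots,x_N\sim\mathcal N(0,I_n)$ be independent, and let $\pi$ be a fixed permutation that moves exactly $\rho N$ indices. The empirical objective is
\[
\widehat F(W):=\frac1N\sum_{i=1}^N\ell(Wx_i-y_i),\qquad y_i:=\Ws x_{\pi(i)}.
\]
Its mean is $F$. For $\ell=\Phi_{\tau,\mu}$, it is the distillation objective $h_{\rm KD}$ of \cite{KLA} on corrupted data. We use three standard tools.

\begin{fact}[\textbf{Uniform deviations}]\label{fact:dev}
Let $0<\delta<1$, and let $Z_1,\dots,Z_m$ be i.i.d.
\begin{enumerate}
\item A family of sets with $k$ real parameters, defined by a fixed Boolean combination of boundedly many polynomial inequalities of bounded degree, has VC dimension $\mathcal O(k)$ \cite{GJ}.
\item For such a family, $\sup_A|\sum_i(\mathbf 1_A(Z_i)-\Pr(Z_i\in A))|=\mathcal O(\sqrt{m(k+\log(1/\delta))})$ with probability at least $1-\delta$, by \cite[Theorem~8.3.23]{Ver} and the bounded-differences inequality.
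\item If $Z_i\sim\mathcal N(0,I_k)$ and $k':=k+\log(1/\delta)$, then $\norm{\sum_i(Z_iZ_i^\top-I)}_{\rm op}\le C(\sqrt{mk'}+k')$ with probability at least $1-\delta$ \cite[Theorem~4.6.1]{Ver}.
\end{enumerate}
\end{fact}

\begin{theorem}[\textbf{The threshold for large samples}]\label{thm:sample}
The following statements hold.
\begin{enumerate}
\item Under the assumptions of Theorem~\ref{thm:capped}, if $N\ge C\nu^{-4}(nd+\log(1/\delta))$, then $\widehat F$ is $(\nu/4,2)$-strongly quasar-convex with respect to $\Ws$ with probability at least $1-\delta$.
\item Under the assumptions of Theorem~\ref{thm:trap}, with $\ell$, $\rho$, and $\Ws$ fixed, the probability that $\widehat F$ has a local minimizer in $\mathcal V$ tends to $1$ as $N\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Color the edges of each nontrivial cycle of $\pi$ properly with three colors. This splits the moved indices into three classes, and within each class the pairs $\{i,\pi(i)\}$ are disjoint. The fixed indices form a fourth class. Within each class, the samples $(x_i,y_i)$ are i.i.d. Applying the uniform law of large numbers to each class shows that $\widehat F\to F$ uniformly on $\overline{\mathcal V}$, in probability. This proves (b).

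For (a), write $z:=Wx-y$, and let $\theta_{W,U}(x,y):=\ip z{Ux}/\norm z$ if $0<\norm z<\tau$, and $0$ otherwise. Put $\Sigma:=\frac1N\sum_ix_ix_i^\top$ and $\Gamma:=\frac1N\sum_ix_{\pi(i)}x_i^\top$. For every unit $U$ and all but finitely many $r>0$,
\begin{equation}\label{eq:empslope}
\widehat F_U'(r)=\frac1N\sum_{i=1}^N\theta_{\Ws+rU,U}(x_i,y_i)+2\mu\big(r\ip{U\Sigma}U+\ip{\Ws(\Sigma-\Gamma)}U\big).
\end{equation}
For fixed $(r,U)$, almost surely no residual has norm $0$ or $\tau$. By dominated convergence, the right-hand side therefore has mean $F_U'(r)$.

Membership in $\{\theta_{W,U}>q\}$ is determined by the signs of the five polynomials $q$, $\ip z{Ux}$, $\ip z{Ux}^2-q^2\norm z^2$, $\norm z^2$, and $\norm z^2-\tau^2$, with parameters $(W,U,q)$. Put $\varepsilon:=C\sqrt{(nd+\log(1/\delta))/N}$. The assumption on $N$ ensures $6\sqrt\varepsilon\le\nu/2$. Apply Fact~\ref{fact:dev} to each class, using the vectors $(x_i,x_{\pi(i)})\in\R^{2n}$ in the three moved classes. With probability at least $1-\delta$, the empirical frequencies of all these sets are within $\varepsilon$ of their means, and
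\[
\norm{\Sigma-I}_{\rm op}\le\varepsilon,\qquad\norm{\Gamma-(1-\rho)I}_{\rm op}\le\varepsilon.
\]
On this event, clip $\theta_{W,U}$ to $[-M,M]$ with $M:=\varepsilon^{-1/2}$. Integration over the levels $q$ shows that the clipped average is within $2M\varepsilon$ of its mean. The clipping error is at most $\norm{Ux}^2/M$, whose empirical average and mean add up to at most $3/M$. So the first term of \eqref{eq:empslope} is within $5\sqrt\varepsilon$ of its mean. By \eqref{eq:musmall}, the second is within $\varepsilon(1+r)$ of its mean. Theorem~\ref{thm:capped}(a) now gives
\[
\tfrac\nu2(1+r)\le\widehat F_U'(r)\le2(1+r)
\]
for every unit $U$ and almost every $r$. Lemma~\ref{lem:ray}(c) completes the proof.
\end{proof}

\section{Discussion}
For Gaussian feature alignment under replacement corruption, the stabilized capped loss is optimal in two senses. No monotone loss keeps the risk quasar-convex at a higher corruption level. Moreover, for whitened teachers, no loss with nonincreasing weights improves its quasar-convexity constant by more than a factor polynomial in $d$. Among radial monotone losses, asking only that $\Ws$ be the sole local minimizer leads to the same threshold $\rho_d$.

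The value of $\rho_d$ relies on Gaussian features and noiseless clean pairs. We have not proved Theorem~\ref{thm:trap} for nonradial losses, or Theorem~\ref{thm:optimal}(a) for general monotone losses. The polynomial factors and the sample size in Theorem~\ref{thm:sample} have not been optimized.

\appendix
\section{Further examples: Nonmonotone losses beyond the barrier}\label{app}
A loss that decreases on part of its range can imitate the capped loss in a higher dimension, where the barrier is higher. The construction uses the operator $\phi\mapsto\phi+r\phi'/m$, known from the turning-bands method \cite{Matheron}.

\begin{proposition}[\textbf{Monotonicity cannot be dropped}]
For every $\rho\in(0,1)$ and every $\Ws$ of rank $d$, some locally Lipschitz radial loss has a $(\kappa,\gamma)$-strongly quasar-convex risk with $\kappa,\gamma>0$.
\end{proposition}
\begin{proof}
Normalize $\sigma_{\min}(\Ws)=1$. Choose an integer $D>d$ with $D-d$ even, and $b\in[0,D)$ with $\rho<\rho_b$. The proof of \eqref{eq:kprime} involves only the function $\varphi$ and the bound $1\le\norm{v_\star}\le\sigma$. It therefore remains valid with $D$ in place of $d$ in the definitions of $\varphi$, $P$, $c_d$, $\tau_b$, and $\bar\mu$.

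Fix $\mu>0$ that is admissible for all $\tau\in[\tau_b/2,\tau_b]$. Average $\min\{r,\tau\}+\mu r^2$ over $\tau$ against a smooth probability density supported in this interval. The result is a smooth function $\phi$ on $[0,\infty)$ with $\phi(0)=0$, which is a quadratic polynomial for large $r$. By linearity, the function $k$ built from $\varphi(r):=\E\,\phi(r\chi_D)$ satisfies $k'(r)\ge D\nu(1+r)$.

Define $(\mathcal T_m\phi)(r):=\phi(r)+r\phi'(r)/m$. Integration by parts gives
\[
\E\,\phi(r\chi_{m+2})=\tfrac1m\,\E\big[\chi_m^2\,\phi(r\chi_m)\big]=\E\,(\mathcal T_m\phi)(r\chi_m).
\]
Hence $\widetilde\phi:=\mathcal T_d\mathcal T_{d+2}\cdots\mathcal T_{D-2}\phi$ satisfies $\E\,\widetilde\phi(r\chi_d)=\varphi(r)$. Take $\ell(z):=\widetilde\phi(\norm z)$. Lemma~\ref{lem:slice} and the averaging step of Theorem~\ref{thm:capped}(a) give $F_U'(r)\ge\nu(1+r)$. Since $|\widetilde\phi'|$ grows at most linearly, also $F_U'(r)\le B(1+r)$ for some $B$ independent of $U$. Lemma~\ref{lem:ray}(c) applies.
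\end{proof}

\end{document}
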